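\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fu}{\mathfrak{u}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\AP}{\operatorname{AP}}
\newcommand{\SBM}{\operatorname{SBM}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lc}{\mathcal{L}^{\mathrm{C}}}
\newcommand{\Lml}{\mathcal{L}^{\mathrm{ML}}}
\newcommand{\Lp}{\mathcal{L}^{+}}
\newcommand{\LpR}{\mathcal{L}^{+}_{R}}

\begin{document}

\title{On the Precision of Likelihood Maximization Vertex Nomination: Consistency in General Block Models and the Bayes Error Exponent}
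\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vertex nomination, a few labeled seed vertices are used to rank the other vertices of a graph so that members of one block come first. Lyzinski, Levin, Fishkind and Priebe proved that the maximum likelihood (ML) scheme is consistent in dense stochastic block models whose blocks each have $\omega(\sqrt n)$ vertices and $\omega(\log n)$ seeds. We replace their hypotheses by a single weaker condition. It allows sparse graphs, small blocks and indistinguishable uninteresting blocks, and in their setting it requires only one seed per block. At the boundary of this condition ML can be inconsistent. For models with a bounded range of log-odds, we then determine the exact exponential rate at which the Bayes optimal average precision tends to one. The exponent is strictly larger than the Chernoff exponent that governs clustering. The ML scheme attains it with two blocks or a strong signal, but can lose half of it with three blocks. Rescoring the vertices removes this loss and, given enough seeds, achieves the Bayes exponent in polynomial time.
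\end{abstract}

\section{Introduction and Background}

Many networks divide into communities, and often only one of them matters to the analyst. Given a few vertices of known membership, the \emph{vertex nomination} task is to list the remaining vertices so that this community is concentrated at the top. Nomination differs from clustering in two ways. Confusing two uninteresting communities costs nothing, and the cost of any other mistake depends on its position in the list.

In this paper we give an analysis of likelihood-based nomination that reflects both differences. We first extend the main theorem of \citet{LLFP} to arbitrary block matrices, block sizes and numbers of blocks, under one condition (Theorem~\ref{thm:consis}), and we show that its order cannot be lowered in general (Proposition~\ref{prop:sharp}). We then find the error exponent of the Bayes optimal scheme and attain it with two rescored likelihood schemes, one of which runs in cubic time (Theorem~\ref{thm:rate}). Finally, we show that the original ML scheme attains this exponent in some regimes and misses it in others (Theorem~\ref{thm:mlrate}).

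\medskip\noindent{\bf Notation:}
We write $[K]=\{1,\dots,K\}$ and take the vertex set to be $V=[n]$. All model parameters may depend on $n$, and all limits are as $n\to\infty$.

\subsection{Background}

\begin{definition}
Let $b:V\to[K]$ have blocks $V_k=b^{-1}(k)$ of sizes $n_k\ge1$, and let $\Lambda\in[0,1]^{K\times K}$ be symmetric. We write $G\sim\SBM(K,\vec n,b,\Lambda)$ if the adjacency indicators $A_{v,w}$, $v<w$, are independent Bernoulli variables with means $\Lambda_{b(v),b(w)}$.
\end{definition}

Each block splits as $V_k=S_k\cup U_k$ into $m_k$ seeds, whose labels are observed, and $\fu_k$ nonseeds. Put $S=\bigcup_kS_k$ and $U=\bigcup_kU_k$. Block 1 is the block of interest, and $1\le\fu_1<|U|$. The parameters $\Lambda$ and $\vec n$ are known. Let $\cB$ be the set of maps $V\to[K]$ that agree with $b$ on $S$ and have block sizes $\vec n$. As in \citet{Yoder}, we take $b$ to be uniform on $\cB$. For schemes that ignore the names of the nonseeds, this is equivalent to fixing $b$.

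A nomination scheme $\cL$ is an ordering of $U$, possibly randomized, computed from the observed data. Let $F(r)$ be the number of vertices outside $U_1$ among its first $r$ entries. The \emph{average precision} and the \emph{risk} of $\cL$ are
\[
\AP(\cL)=1-\frac1{\fu_1}\sum_{r=1}^{\fu_1}\frac{F(r)}r,\qquad \risk(\cL)=1-\e\AP(\cL).
\]
The canonical scheme $\Lc$ sorts $U$ by posterior probability of membership in $U_1$. It minimizes the risk \citep{FLPCP,Yoder}, which motivates the following definition of \citet{LLFP}.

\begin{definition}
A scheme $\cL$ is consistent if $\risk(\cL)-\risk(\Lc)\to0$.
\end{definition}

Let $B_{k,l}=\log(\Lambda_{k,l}/(1-\Lambda_{k,l}))$, let $c=\max_{k,l}B_{k,l}-\min_{k,l}B_{k,l}$, and let $\alpha=\min_{k\ne l}|\Lambda_{k,k}-\Lambda_{k,l}|$. Theorem 6 of \citet{LLFP} states that the ML scheme has vanishing risk if
\begin{equation}\label{eq:old}
K=o(\sqrt n),\quad \alpha>0,\quad \fu_k=\omega(\sqrt n),\quad m_k=\omega(\log\fu_k),\quad \frac{c^2}{\alpha\beta\kappa\gamma}=\Theta(1).
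\end{equation}
Here $\gamma\le1$ is a minimal gap between entries of $\Lambda$, and $\beta,\kappa\le c$ are minimal gaps between entries of $B$. The last condition therefore forces $\alpha=\Omega(1)$. Later work on nomination developed sampling and spectral schemes \citep{Yoder} and a theory of consistency outside the block model \citep{LLP}. We know of no earlier determination of the optimal rate for average precision.

Much more is known about clustering. \citet{AS} found the exact recovery threshold, including that for a single block, when $K$ is fixed and $\Lambda$ is $(\log n)/n$ times a fixed matrix. \citet{CL} showed that ML attains the threshold for recovering all blocks. Likelihood methods with growing $K$ were studied by \citet{CWA} and \citet{CX}, and partially labeled models by \citet{KMS} and \citet{SN}. Under separation and balance conditions on all the blocks, the optimal misclassified fraction decays exponentially in a Chernoff information \citep{ZZ,YP,GMZZ}, and it is now known up to constant factors \citep{ZL,Zhou}. Such results say nothing about the order within an estimated block, so they yield only the Chernoff exponent for the nomination risk. We will see that the true exponent is larger.

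Several of our tools are borrowed. Union bounds over Bhattacharyya affinities are used by \citet{ZZ}, and vertexwise likelihood refinement by \citet{ACBL}, \citet{AS} and \citet{GMZZ}. For independent observations, the role of twice the Bhattacharyya distance in the probability of misordering a pair is classical \citep{Shapiro,LNV}.

\section{Maximum Likelihood Estimation and Nomination}

For $\phi\in\cB$, the likelihood is
\[
\ell(\phi)=\prod_{v<w}\Lambda_{\phi(v),\phi(w)}^{A_{v,w}}(1-\Lambda_{\phi(v),\phi(w)})^{1-A_{v,w}}.
\]
The restricted likelihood $\ell_R(\phi)$ keeps only the pairs with one seed and one nonseed. Let $\hat\phi$ and $\tilde\phi$ be exact maximizers of $\ell$ and $\ell_R$ over $\cB$, with ties broken by an independent uniformly random order on $\cB$. Finding $\hat\phi$ is a seeded graph matching problem. Finding $\tilde\phi$ is a linear assignment problem, solvable in $O(n^3)$ operations \citep{LLFP}.

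\subsection{The $\Lml$ Vertex Nomination Scheme}

Let $\phi_{v\leftrightarrow w}$ be $\phi$ with the labels of $v$ and $w$ exchanged. The scheme $\Lml$ of \citet{FLPCP} begins with the nonseeds $v$ having $\hat\phi(v)=1$. It lists them in increasing order of $\eta(v)$, the geometric mean of $\ell(\hat\phi_{v\leftrightarrow w})/\ell(\hat\phi)$ over nonseeds $w$ with $\hat\phi(w)\ne1$. The remaining nonseeds $w$ follow in decreasing order of $\xi(w)$, the geometric mean of the same ratios over nonseeds $v$ with $\hat\phi(v)=1$.

\subsection{The $\Lp$ and $\LpR$ Vertex Nomination Schemes}

A geometric mean lets strong evidence against one rival block hide weak evidence against another. We instead compare block 1 with its strongest rival. For $v\in U$ and $a\in[K]$, put
\begin{align*}
Y_v(a;\phi)&=\sum_{w\ne v}\left[A_{v,w}\log\Lambda_{a,\phi(w)}+(1-A_{v,w})\log(1-\Lambda_{a,\phi(w)})\right],\\
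\sigma(v;\phi)&=\min_{l\ne1}\left\{Y_v(1;\phi)-Y_v(l;\phi)\right\}.
\end{align*}
The scheme $\Lp$ sorts all of $U$ by decreasing $\sigma(\cdot\,;\hat\phi)$. The scheme $\LpR$ sorts by decreasing $\sigma(\cdot\,;\tilde\phi)$, and takes $O(n^3)$ operations in total.

\section{Consistency of $\Lml$}

All proofs are in the Appendix. Let $h(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$ be the squared Hellinger distance between Bernoulli laws, and define
\[
D_{k,l}=\sum_{j=1}^Kn_j\,h(\Lambda_{k,j},\Lambda_{l,j}),\qquad D_1=\min_{l\ne1}D_{1,l}.
\]
Put $D=\min_{k\ne l}D_{k,l}$ if every block has a seed, and $D=0$ otherwise. Let
\[
\zeta=n\log\left(1+K^2e^{-(D-4)/16}\right).
\]
Thus $D_1$ measures how distinct the block of interest is, while $\zeta$ measures the ambiguity of the whole labeling. We always have $\zeta=O(n\log K)$. Finally, let $\epsilon(\phi)=|\{v\in U_1:\phi(v)\ne1\}|$.

\begin{theorem}\label{thm:consis}
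Let $G\sim\SBM(K,\vec n,b,\Lambda)$, with arbitrary parameters. For every integer $t\ge1$,
\begin{equation}\label{eq:tail}
\p\big(\epsilon(\hat\phi)\ge t\big)\le\exp\left\{\zeta-\min(t,m_1)\frac{D_1-4}8\right\}.
\end{equation}
If
\begin{equation}\label{eq:cond}
\min(m_1,\fu_1)\,D_1=\omega(1+\zeta),
\end{equation}
then $\e\AP(\Lml)\to1$, and $\Lml$ is consistent.
\end{theorem}

\begin{corollary}\label{cor}
Let $\Lambda=\Lambda_n$ be arbitrary.
\begin{itemize}
\item[a.] If every block has a seed and $D\ge48\log n$, then $\p(\AP(\Lml)<1)=O(e^{-D_1/8})=O(n^{-6})$.
\item[b.] If $K$ is bounded and $m_1,\fu_1,\dots,\fu_K$ are all $\Theta(n)$, then
\[
\e\AP(\Lml)\to1\iff\e\AP(\Lc)\to1\iff D_1\to\infty.
\]
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:old}
Since $h(p,q)\ge(p-q)^2/4$, we have $D_{k,l}\ge\alpha^2n_k/4$. Hence \eqref{eq:old} implies $D=\omega(\sqrt n)$, and part a contains the theorem of \citet{LLFP}. When $\alpha=\Omega(1)$, it needs only one seed per block and blocks of size $C\log n$, for a large constant $C$. So $K$ may be of order $n/\log n$. Part b allows the degrees to diverge arbitrarily slowly, and requires no separation between uninteresting blocks.
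\end{remark}

The $\omega$ in \eqref{eq:cond} cannot be replaced by $\Omega$.

\begin{proposition}\label{prop:sharp}
There is a sequence of models with $K=4$ and $\min(m_1,\fu_1)D_1=\Theta(1+\zeta)$ for which $\e\AP(\Lc)\to1$ but $\limsup\e\AP(\Lml)<1$.
\end{proposition}

\section{The Bayes Error Exponent}

For $l\ne1$, $s\in[0,1]$ and $t\in\mathbb R$, define
\begin{gather*}
\psi_l(s)=-\sum_{j=1}^Kn_j\log\left(\Lambda_{1,j}^s\Lambda_{l,j}^{1-s}+(1-\Lambda_{1,j})^s(1-\Lambda_{l,j})^{1-s}\right),\\
I_l(t)=\max_{0\le s\le1}\{st+\psi_l(s)\},\qquad I(t)=\min_{l\ne1}I_l(t).
\end{gather*}
The \emph{nomination exponent} is
\begin{equation}\label{eq:E}
E^*=\min\big\{2I(t)-t\ :\ I(t)\ge\min(I(0),\log n)\big\}.
\end{equation}
Informally, an uninteresting vertex scores above $t$ with probability $e^{-I(t)}$, and an interesting one scores below $t$ with probability $e^{t-I(t)}$. The product is the chance that a pair is misordered at level $t$. The constraint keeps only the levels that can reach the first $\fu_1$ positions of the list.

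Write $m_*=\min_km_k$ and $\fu_*=\min_k\fu_k$. For the restricted likelihood, the analogues of $D$ and $\zeta$ are
\[
D_R=\min_{k\ne l}\sum_jm_j\,h(\Lambda_{k,j},\Lambda_{l,j}),\qquad \zeta_R=n\log\left(1+Ke^{-D_R/2}\right).
\]

\begin{theorem}\label{thm:rate}
Let $G\sim\SBM(K,\vec n,b,\Lambda)$, and suppose that
\begin{itemize}
\item[i.] $\Lambda\in(0,1)^{K\times K}$ and $c=O(1)$;
\item[ii.] $\fu_*\ge1$ and $D_1=\omega(\log(n/\fu_*))$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[a.] Every nomination scheme has $\risk(\cL)\ge e^{-(1+o(1))E^*}$.
\item[b.] If $m_*\to\infty$ and $m_*D_1=\omega(\zeta)$, then $\risk(\Lp)$ and $\risk(\Lc)$ are both $e^{-(1+o(1))E^*}$.
\item[c.] If $m_*\to\infty$ and $m_*D_1=\omega(\zeta_R)$, then $\risk(\LpR)$ and $\risk(\Lc)$ are both $e^{-(1+o(1))E^*}$.
\end{itemize}
\end{theorem}

\begin{remark}
Assumption i does not restrict the overall density. Under \eqref{eq:old} and assumption i, all the other hypotheses hold, because $D$ and $D_R$ are $\omega(\log n)$. The conditions in parts b and c also hold whenever $m_*D_1=\omega(n\log K)$, even if the uninteresting blocks cannot be told apart.
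\end{remark}

We next compare $E^*$ with the Bhattacharyya and Chernoff exponents
\[
E_B=\min_{l\ne1}\psi_l(1/2),\qquad E_C=I(0)=\min_{l\ne1}\max_{0\le s\le1}\psi_l(s).
\]

\begin{proposition}\label{prop:E}
Under assumptions i and ii, the exponents $E_B$, $E_C$ and $E^*$ are all $\Theta(D_1)$, and
\[
(1+\Omega(1))E_C\le2E_B\le E^*\le2E_C.
\]
If $E_C\le\log n$, then $E^*=2\min_{l\ne1}\max_{1/2\le s\le1}\psi_l(s)$. If $D_1=\omega(\log n)$, then $E^*=2E_B$ for large $n$.
\end{proposition}

For example, two symmetric blocks have $E_B=E_C$, so their nomination exponent is exactly twice the clustering exponent. Our last result concerns the scheme $\Lml$ without rescoring.

\begin{theorem}\label{thm:mlrate}
Assume the hypotheses of Theorem~\ref{thm:rate}b.
\begin{itemize}
\item[a.] If $K=2$ or $D=\omega(\log n)$, then $\risk(\Lml)=e^{-(1+o(1))E^*}$.
\item[b.] There is a sequence of models with $K=3$ that satisfies these hypotheses and has $\risk(\Lml)\ge e^{-(1/2+o(1))E^*}$.
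\end{itemize}
\end{theorem}

In particular, under \eqref{eq:old} with $c=O(1)$, the conclusion $\risk(\Lml)\to0$ sharpens to $\risk(\Lml)=e^{-(2+o(1))E_B}$. No scheme has a better exponent, and the polynomial-time scheme $\LpR$ has the same one.

\section{Discussion and Future Work}

The ML scheme is consistent far beyond the dense, heavily seeded setting, but it has two weaknesses. It can misplace the block of interest in order to fit noise in other blocks (Proposition~\ref{prop:sharp}). It can also put its few errors at the very top of the list (Theorem~\ref{thm:mlrate}b). Seeds cure the first problem, and rescoring cures the second.

Several questions remain. We have not determined the exponent of $\Lml$ when $K\ge3$ and $D=O(\log n)$. Our exact rates require a bounded range of log-odds, and all of our results assume known parameters. Finally, we have not addressed consistency in models where the Bayes risk stays bounded away from zero.

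\appendix
\section{Proof Details}

We begin with two lemmas that hold for all parameters. Call the first $\fu_1$ positions of a list its \emph{head}, and put
\[
f=F(\fu_1),\qquad Q=\sum_{r\le\fu_1}F(r).
\]
Exactly $f$ vertices of $U_1$ lie outside the head. For $j\in U\setminus U_1$, let $T_j$ be the number of vertices of $U_1$ listed after $j$. Let $\Gamma(z)=\int_0^1\min(1,z/y)\,dy$. This function is concave and nondecreasing, and equals $z\log(e/z)$ on $(0,1]$.

\begin{lemma}\label{lem:list}
Every list satisfies $f(f+1)/2\le Q$ and
\[
\frac Q{\fu_1^2}\le1-\AP\le\min\left\{\Gamma\Big(\frac f{\fu_1}\Big),\ \frac{2Q}{\fu_1^2}+\Gamma\Big(\frac{2Q}{\fu_1^2}\Big)\right\}.
\]
Moreover, $Q$ is at most the sum of $T_j$ over the $j\notin U_1$ in the head, and $\sum_{j\in W}T_j\le Q+f|W|$ for every $W\subseteq U\setminus U_1$.
\end{lemma}

\begin{proof}
A vertex $j\notin U_1$ in position $r\le\fu_1$ contributes $\fu_1-r+1=T_j-F(r-1)$ to $Q$. These contributions are $f$ distinct positive integers. A vertex $j$ outside the head has $T_j\le f$. This proves the first claim and the last two.

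The lower bound on $1-\AP$ follows from $r\le\fu_1$. The first upper bound follows from $F(r)/r\le\min(1,f/r)$ by comparing the sum with an integral. For the second, the terms with $r>\fu_1/2$ contribute at most $2Q/\fu_1^2$. For $r\le\fu_1/2$, monotonicity of $F$ gives $F(r)\le2Q/\fu_1$, and the same integral comparison applies.
\end{proof}

Condition on $b$. Let $d=-\log(1-h)$, so that $d\ge h$, and define
\[
\Delta(\phi)=\sum_{v<w}d(\Lambda_{b(v),b(w)},\Lambda_{\phi(v),\phi(w)}),\qquad
R_\phi(k,a)=\sum_{w\in V}h(\Lambda_{k,b(w)},\Lambda_{a,\phi(w)}).
\]
Markov's inequality applied to $\sqrt{\ell(\phi)/\ell(b)}$ gives
\begin{equation}\label{eq:markov}
\p(\hat\phi=\phi)\le e^{-\Delta(\phi)}.
\end{equation}
Since $h\le1$ and each pair has two endpoints, every $W\subseteq V$ satisfies
\begin{equation}\label{eq:rows}
\Delta(\phi)\ge\frac12\sum_{v\in W}\big(R_\phi(b(v),\phi(v))-1\big).
\end{equation}
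The function $\sqrt h$ is a metric, and $\phi$ has block sizes $\vec n$. Minkowski's inequality therefore gives $\sqrt{R_\phi(k,a)}+\sqrt{R_\phi(k,a')}\ge\sqrt{D_{a,a'}}$, whence
\begin{equation}\label{eq:tri}
R_\phi(k,a)+R_\phi(k,a')\ge D_{a,a'}/2.
\end{equation}

\begin{lemma}\label{lem:Z}
For $\theta>0$, we have $\sum_{\phi\in\cB}e^{-\theta\Delta(\phi)}\le(1+K^2e^{-\theta(D-4)/8})^n$. In particular, $\sum_\phi e^{-\Delta(\phi)/2}\le e^\zeta$.
\end{lemma}

\begin{proof}
If $D=0$, use $|\cB|\le K^n$. Otherwise every block has a seed. Let $W(\phi)$ be the set of vertices $v$ with $R_\phi(b(v),\phi(v))\ge D/4$. By \eqref{eq:tri}, $\phi$ is constant on each set $V_k\setminus W(\phi)$. This constant is $k$ unless $S_k\subseteq W(\phi)$, which happens for at most $|W(\phi)|$ blocks. So for a given $W$, at most $K^{2|W|}$ maps have $W(\phi)=W$. By \eqref{eq:rows}, each has $\Delta(\phi)\ge|W|(D-4)/8$. Summing over $W\subseteq V$ completes the proof.
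\end{proof}

\subsection{Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:consis}]
Let $\epsilon(\phi)\ge t$ and put $t'=\min(t,m_1)$. Pair $t'$ mislabeled vertices of $U_1$ with distinct seeds in $S_1$. Applying \eqref{eq:tri} to each pair and then \eqref{eq:rows}, we get $\Delta(\phi)\ge t'(D_1-4)/4$. In \eqref{eq:markov}, bound one factor $e^{-\Delta(\phi)/2}$ in this way, and sum the other using Lemma~\ref{lem:Z}. This proves \eqref{eq:tail}.

Condition \eqref{eq:cond} forces $D_1\to\infty$. Indeed, along a subsequence with $D_1$ bounded, its left side is $O(n)$ while $\zeta=\Omega(n)$. For fixed $\delta>0$, taking $t=\lceil\delta\fu_1\rceil$ now gives $\p(\epsilon(\hat\phi)\ge\delta\fu_1)\to0$. The list $\Lml$ has $f=\epsilon(\hat\phi)$, so $\limsup\risk(\Lml)\le\Gamma(\delta)$ by Lemma~\ref{lem:list}. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In part a, $\zeta\le nK^2e^{1/4}n^{-3}=O(1)$, and we take $t=1$ in \eqref{eq:tail}.

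In part b, $\zeta=O(n)$. Thus $D_1\to\infty$ implies $\risk(\Lml)\to0$, which implies $\risk(\Lc)\to0$. Suppose instead that $D_{1,l}=O(1)$ along a subsequence. Then every $h(\Lambda_{1,k},\Lambda_{l,k})$ is $O(1/n)$, so $\Delta(b_{i\leftrightarrow j})=O(1)$ for $i\in U_1$ and $j\in U_l$. By Le Cam's inequality, the two error probabilities of any test between $b$ and $b_{i\leftrightarrow j}$ sum to at least $\frac12e^{-2\Delta(b_{i\leftrightarrow j})}=\Omega(1)$. The order of $i$ and $j$ in a list is such a test. Averaging over $b$, the expected number of pairs $(i,j)\in U_1\times U_l$ with $j$ before $i$ is $\Omega(n^2)$. Each such pair has $i$ outside the head or $j$ inside it, so there are at most $fn$ of them. Hence $\e f=\Omega(n)$, and Lemma~\ref{lem:list} gives $\risk(\Lc)=\Omega(1)$ along the subsequence.
\end{proof}

Below we use that, since all $\phi\in\cB$ have the same block sizes,
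\begin{equation}\label{eq:loglik}
\log\ell(\phi)=\text{constant}+\sum_{v<w}A_{v,w}B_{\phi(v),\phi(w)}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix a small $\delta>0$. Let $N\to\infty$, $p=N^{-1/2}$ and $M=\lfloor\delta\sqrt N\rfloor$. Take $(\fu_k)=(2N,N,N,0)$, $(m_k)=(2M,M,M,N)$ and
\[
\Lambda=\begin{bmatrix}2p&p&p&0.3/N\\ p&2p&2p&0.4/N\\ p&2p&2p&0.1/N\\ 0.3/N&0.4/N&0.1/N&p\end{bmatrix}.
\]
Then $D_1=\Theta(\sqrt N)$ and $D\le D_{2,3}=O(1)$, so $m_1D_1$ and $\zeta$ are both $\Theta(n)$. Deleting block 4 and merging blocks 2 and 3 gives a two-block model to which Corollary~\ref{cor}a applies. Hence $\risk(\Lc)\to0$.

For $W\subseteq U$, let $e(W)$ count the edges from $W$ to $V_4$. By Chebyshev's inequality, the following hold with probability tending to one, for an absolute constant $C$:
\[
e(U_1)=(0.6+o(1))N,\qquad e(U\setminus U_1)=(0.5+o(1))N,\qquad \sum_{v\in U}e(\{v\})^2\le CN,
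\]
and at most $33\delta N$ edges join $U$ to $S_1\cup S_2\cup S_3$.

On this event, consider any $\phi\in\cB$ with $\epsilon(\phi)\le\delta N$. Let $W=\{v\in U:\phi(v)=1\}$ and $W'=U\setminus W$. By Cauchy--Schwarz, $|e(W)-e(U_1)|\le\sqrt{2C\delta}\,N$. For small $\delta$ it follows that $e(W)\le N$ and $e(W)-e(W')\ge N/20$. We can therefore choose $\phi'\in\cB$ that gives label 1 to $W'$, and label 2 to every vertex of $W$ with a neighbor in $V_4$.

Compare $\phi'$ with $\phi$ in \eqref{eq:loglik}. Edges within $U$ contribute equally to both. Edges to $V_4$ favor $\phi'$ by at least
\[
(B_{2,4}-B_{1,4})\big(e(W)-e(W')\big)\ge\frac N{20}\log\frac43.
\]
Edges to the other seeds favor $\phi$ by at most $33\delta N$. For small $\delta$ we conclude that $\ell(\phi')>\ell(\phi)$. Thus $\epsilon(\hat\phi)>\delta N$ with probability tending to one, and Lemma~\ref{lem:list} gives $\liminf\risk(\Lml)\ge\delta^2/8$.
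\end{proof}

\subsection{Error Exponents}

From now on, assumptions i and ii of Theorem~\ref{thm:rate} are in force. They imply that $D_1\to\infty$ and $K\le n/\fu_*=e^{o(D_1)}$. Complementing the graph if necessary, assume $\rho:=\Lambda_{1,1}\le1/2$. The second derivative of $\log(1+e^x)$ is $\Theta(\rho)$ between the extreme entries of $B$. Consequently, if two entries $p,q$ of $\Lambda$ have log-odds differing by $\nu$, then uniformly
\begin{equation}\label{eq:comp}
p=\Theta(\rho),\qquad |p-q|=\Theta(\rho|\nu|),\qquad h(p,q),\ d(p,q),\ \KL(p\|q)=\Theta(\rho\nu^2).
\end{equation}
For the same reason, $-\psi_l''(s)=\Theta(D_{1,l})$ on $[0,1]$. The log-likelihood ratio of a single edge is at most $c$ in absolute value.

Put $J_l(t)=I_l(t)-t/2=\max_s\{\psi_l(s)+(s-\frac12)t\}$ and $J=\min_{l\ne1}J_l$. These functions are $\frac12$-Lipschitz. Taking $s\in\{0,\frac12,1\}$ shows that
\begin{equation}\label{eq:J}
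J_l(t)\ge|t|/2,\qquad J_l(t)\ge\psi_l(1/2)\ge D_{1,l}.
\end{equation}
Each $I_l$ is convex and nondecreasing, and vanishes for $t\le-\psi_l'(0)$. Hence $I$ is continuous, and strictly increasing where it is positive. There is thus a unique $t_0\le0$ with $I(t_0)=\min(I(0),\log n)$, and
\[
E^*=2\min_{t\ge t_0}J(t).
\]

\begin{proof}[Proof of Proposition~\ref{prop:E}]
By \eqref{eq:comp}, $E_B=\Theta(D_1)$. By \eqref{eq:J} and the choice $t=0$, we have $2E_B\le E^*\le2E_C$. Let $l$ attain $E_B$. Since $\psi_l(0)=\psi_l(1)=0$, Taylor's formula at $1/2$ gives, for both signs,
\begin{equation}\label{eq:taylor}
\psi_l(1/2)\pm\tfrac12\psi_l'(1/2)=\Theta(D_1).
\end{equation}
By concavity, $E_C\le\psi_l(1/2)+\frac12|\psi_l'(1/2)|\le2E_B-\Omega(D_1)$. This proves the first assertions.

If $E_C\le\log n$, then $t_0=0$, and the minimax theorem gives $\min_{t\ge0}J_k(t)=\max_{s\ge1/2}\psi_k(s)$ for each $k\ne1$. Finally, at $t=-\psi_l'(1/2)$ we have $J(t)=E_B$, and $I(t)=\Theta(D_1)$ by \eqref{eq:taylor}. If $D_1=\omega(\log n)$, this $t$ is eventually feasible in \eqref{eq:E}.
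\end{proof}

Let $P_k$ be the law of a vector of independent Bernoulli variables with means $(\Lambda_{k,b(w)})_{w\in V}$, and let $X_l=\log(dP_1/dP_l)$. Then
\begin{equation}\label{eq:mgf}
\e_{P_l}e^{sX_l}=\e_{P_1}e^{-(1-s)X_l}=e^{-\psi_l(s)}.
\end{equation}
Write $X_{v,l}=Y_v(1;b)-Y_v(l;b)$. Given at most three nonseeds, take their rows of $A$ and independently resample the coordinates indexed by those nonseeds. This produces independent vectors $A_v^*\sim P_{b(v)}$ with
\begin{equation}\label{eq:couple}
X_{v,l}=X_l(A_v^*)+O(1)\quad\text{uniformly in }l.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}a]
We count misordered pairs at the critical level, and then show that enough of them affect the head.

\emph{The critical level.} Choose $l\ne1$ and $t\ge t_0$ with $2J_l(t)=E^*$. By \eqref{eq:J}, $D_{1,l}=O(D_1)$. Since $I_l(t)\ge I(t_0)>0$, we have $t>-\psi_l'(0)$. Also $t\le-\psi_l'(1)$, because this endpoint is positive and $J_l(t')=t'/2$ increases beyond it. Hence $t=-\psi_l'(s)$ for some $s\in[0,1]$, and $I_l(t)=st+\psi_l(s)$.

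Under the tilted law $e^{sX_l+\psi_l(s)}dP_l$, the variable $X_l$ has mean $t$ and variance $-\psi_l''(s)=O(D_1)$. Put $\tau=D_1^{2/3}$. Chebyshev's inequality and a change of measure give, for $\tau/2\le z\le3\tau$,
\begin{equation}\label{eq:window}
P_l(|X_l-t|\le z)=e^{-I_l(t)+O(\tau)},\qquad P_1(|X_l-t|\le z)=e^{t-I_l(t)+O(\tau)}.
\end{equation}
Set $x=\fu_1e^{t-I_l(t)}$ and $y=\fu_le^{-I_l(t)}$.

\emph{Misordered pairs.} For $k\in\{1,l\}$, let $W_k=\{v\in U_k:|X_{v,l}-t|\le2\tau\}$ and $N_k=|W_k|$. Let $T$ count the pairs $(i,j)\in W_1\times W_l$ in which $j$ is listed before $i$. Call $(i,j)\in U_1\times U_l$ \emph{central} if $X_{i,l}$ and $X_{j,l}$ are both within $\tau$ of $t$. By \eqref{eq:couple} and \eqref{eq:window}, the expected number of central pairs is at least $xye^{-O(\tau)}$.

A central pair with $j$ before $i$ is counted by $T$. If $i$ is before $j$, map $(b,G,i,j)$ to $(b_{i\leftrightarrow j},G,j,i)$, holding the scheme's randomness fixed. This map is injective. It preserves the list and changes $X_{i,l}$ and $X_{j,l}$ by $O(1)$, so its image is counted by $T$. Because $b$ is uniform, it multiplies the probability by
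\[
\ell(b_{i\leftrightarrow j})/\ell(b)=e^{X_{j,l}-X_{i,l}+O(1)}\ge e^{-3\tau}.
\]
The expected number of central pairs is therefore at most $(1+e^{3\tau})\e T$, and so $\e T\ge xye^{-O(\tau)}$.

\emph{Passing to the head.} Again by \eqref{eq:couple} and \eqref{eq:window}, $\e[N_1N_l(N_l-1)]\le xy^2e^{O(\tau)}$. Put $\lambda=e^{C\tau}(1+y)$, with $C$ a large constant. Since $T\le N_1N_l$,
\[
\e[T;\,N_l>\lambda]\le\frac{\e[N_1N_l(N_l-1)]}{\lambda-1}\le\frac12\e T.
\]
On $\{N_l\le\lambda\}$, Lemma~\ref{lem:list} gives $T\le Q+\lambda f$. Hence
\[
\e Q+\lambda\,\e f\ge xye^{-O(\tau)}.
\]
If $y\le1$, then $f\le Q$ yields $\e Q\ge xye^{-O(\tau)}$. If $y>1$, then $f^2\le2Q$ yields $\e Q\ge\min(xy,x^2)e^{-O(\tau)}$. In this second case $I(t_0)\le I_l(t)<\log n$, so $t\ge t_0=0$ and $x\ge(\fu_*/n)y$. In both cases,
\[
\risk(\cL)\ge\frac{\e Q}{\fu_1^2}\ge\Big(\frac{\fu_*}n\Big)^2e^{t-2I_l(t)-O(\tau)}=e^{-(1+o(1))E^*}.\qedhere
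\]
\end{proof}

For the upper bounds, we must control the dependence of $\hat\phi$ on the edges of the vertex being scored. The next lemma does so by pooling that vertex with the seeds that share its estimated label. It does not require $\hat\phi$ to label the uninteresting blocks accurately.

\begin{lemma}\label{lem:stable}
Let $\phi^\circ=\hat\phi$ under the hypotheses of Theorem~\ref{thm:rate}b, or $\phi^\circ=\tilde\phi$ under those of Theorem~\ref{thm:rate}c. Fix $\delta>0$, and call $v\in U$ good if
\[
|Y_v(a;\phi^\circ)-Y_v(a;b)|\le\delta\,(D_1+D_{b(v),a})\quad\text{for all }a\in[K].
\]
Then $\p(v\text{ is not good})\le e^{-\omega(D_1)}$, uniformly in $v$.
\end{lemma}

\begin{proof}
We condition on $b$ and treat $\hat\phi$ first. Let
\[
r_n=\frac{2\zeta}{m_*}+\frac{D_1}{\sqrt{m_*}}=o(D_1),\qquad \Phi=\{\phi\in\cB:\Delta(\phi)\le m_*r_n\}.
\]
By \eqref{eq:markov} and Lemma~\ref{lem:Z},
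\begin{equation}\label{eq:Phi}
\p(\hat\phi\notin\Phi)\le e^{-\sqrt{m_*}D_1/2},\qquad |\Phi|\le e^{\zeta+m_*r_n/2}\le e^{m_*r_n}.
\end{equation}
The pairs in $S_a\times U$ contribute at least $m_aR_\phi(a,a)$ to $\Delta(\phi)$. Thus
\begin{equation}\label{eq:Raa}
R_\phi(a,a)\le r_n\quad\text{for all }\phi\in\Phi\text{ and }a\in[K].
\end{equation}

\emph{The mean.} Fix $v$ and $a$, and let $k=b(v)$. In the rest of the proof, $w$ ranges over $U\setminus\{v\}$. Put
\[
p_w=\Lambda_{k,b(w)},\qquad \nu_w(\phi)=B_{a,\phi(w)}-B_{a,b(w)},\qquad Z(\phi)=\sum_w(A_{v,w}-p_w)\nu_w(\phi).
\]
For $\phi\in\Phi$, \eqref{eq:comp} and \eqref{eq:Raa} give $\rho\sum_w\nu_w^2=O(r_n)$. Direct calculation gives
\[
Y_v(a;\phi)-Y_v(a;b)-Z(\phi)=\sum_w\left[(p_w-\Lambda_{a,b(w)})\nu_w-\KL(\Lambda_{a,b(w)}\|\Lambda_{a,\phi(w)})\right].
\]
By \eqref{eq:comp} and Cauchy--Schwarz, this is $O(\sqrt{D_{k,a}r_n}+r_n)=o(D_1+D_{k,a})$. It remains to control $Z(\hat\phi)$.

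\emph{Pooling with the seeds.} Fix $l\in[K]$. Let $\phi^l$ maximize $\ell$ subject to $\phi(v)=l$, with the same tie-breaking order, so that $\hat\phi\in\{\phi^1,\dots,\phi^K\}$. Put $M=m_l+1$ and $C_w=\sum_{s\in S_l\cup\{v\}}A_{s,w}$. Let $\mathcal F$ be generated by the sums $C_w$, all edge indicators not appearing in these sums, and the tie-breaking order. When $\phi(v)=l$, the likelihood depends on the pooled indicators only through the $C_w$. Hence $\phi^l$ is $\mathcal F$-measurable.

Given $\mathcal F$, the variables $A_{v,w}$ are independent. By Bayes' rule, their conditional means are
\[
q_w=g_w(C_w/M),\qquad g_w(z)=\frac{\varrho_wz}{\varrho_wz+1-z},\qquad \varrho_w=e^{B_{k,b(w)}-B_{l,b(w)}}.
\]
The $q_w$ are independent, $\e q_w=p_w$, and each $g_w$ is $e^c$-Lipschitz on $[0,1]$.

Reveal the $M$ summands of $C_w$ one at a time. Each increment of the Doob martingale of $Mq_w$ is a centered Bernoulli variable, with parameter $O(\rho)$, times a predictable factor bounded by $e^c$. Therefore, for $y$ in any fixed bounded interval,
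\begin{equation}\label{eq:mart}
\e\,e^{yM(q_w-p_w)}\le e^{O(M\rho y^2)}.
\end{equation}

Fix $\theta\in\mathbb R$; implicit constants may now depend on $\theta$. Put $y_w(\phi)=e^{\theta\nu_w(\phi)}-1$ and $H(\phi)=\sum_w(q_w-p_w)y_w(\phi)$. Since $1+q_wy_w\le e^{q_wy_w}$ and $y_w-\theta\nu_w=O(\nu_w^2)$, on the event $\{\phi^l\in\Phi\}$ we have
\[
\e\big[e^{\theta Z(\phi^l)}\mid\mathcal F\big]\le e^{H(\phi^l)+O(r_n)}.
\]
By Jensen's inequality, \eqref{eq:mart} and \eqref{eq:Phi},
\[
\e\max_{\phi\in\Phi}e^{H(\phi)}\le\Big(\sum_{\phi\in\Phi}\e\,e^{MH(\phi)}\Big)^{1/M}\le|\Phi|^{1/M}e^{O(r_n)}\le e^{O(r_n)}.
\]
Consequently,
\begin{equation}\label{eq:Zmgf}
\e\big[e^{\theta Z(\phi^l)};\ \phi^l\in\Phi\big]\le e^{O(r_n)}.
\end{equation}
Using both signs of $\theta$, Markov's inequality gives
\[
\p\big(|Z(\phi^l)|>\delta D_1/2,\ \phi^l\in\Phi\big)\le2e^{-|\theta|\delta D_1/2+o(D_1)}.
\]
Since $\theta$ is arbitrary, this is $e^{-\omega(D_1)}$. A union bound over the $K^2=e^{o(D_1)}$ pairs $(a,l)$, together with \eqref{eq:Phi}, proves the claim for $\hat\phi$.

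\emph{The restricted estimator.} Let $\Delta_R$ be the part of $\Delta$ coming from $S\times U$. As in \eqref{eq:markov}, $\p(\tilde\phi=\phi)\le e^{-\Delta_R(\phi)}$. Each mislabeled vertex contributes at least $D_R$ to $\Delta_R$, so $\sum_\phi e^{-\Delta_R(\phi)/2}\le e^{\zeta_R}$. Define $r_n$ and $\Phi$ using $\zeta_R$ and $\Delta_R$. Then \eqref{eq:Phi} holds for $\tilde\phi$, and \eqref{eq:Raa} and the bound on the mean are unchanged. The variables $A_{v,w}$ are now independent of $\tilde\phi$. Conditioning on $\tilde\phi$ thus gives \eqref{eq:Zmgf} with $\tilde\phi$ in place of $\phi^l$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}b and c]
We prove that $\risk(\cL)\le e^{-(1-o(1))E^*}$ for every list sorted by a score $\sigma$ satisfying $\sigma(v)=\sigma(v;\phi^\circ)+O(1)$ uniformly. Together with part a and the optimality of $\Lc$, this suffices.

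Let $N_0=|\{i\in U_1:\sigma(i)<t_0\}|$. If some $j\notin U_1$ in the head has $\sigma(j)<t_0$, then $f\le T_j\le N_0$. The sum of $T_j$ over all such $j$ is thus at most $N_0^2$. By Lemma~\ref{lem:list},
\begin{equation}\label{eq:Qup}
Q\le\big|\{(i,j)\in U_1\times(U\setminus U_1):\sigma(j)\ge\max(t_0,\sigma(i))\}\big|+N_0^2.
\end{equation}

Fix $\delta\in(0,1/5)$, $i\in U_1$ and $j\in U_k$ with $k\ne1$. If $i$ and $j$ are good and $n$ is large, then \eqref{eq:couple} gives
\[
\sigma(j)\le\sigma^+:=X_k(A_j^*)+4\delta D_{1,k},\qquad
\sigma(i)\ge\sigma^-:=\min_{l\ne1}\{X_l(A_i^*)-4\delta D_{1,l}\}.
\]
The variables $\sigma^+$ and $\sigma^-$ are independent. Chernoff's bound, \eqref{eq:mgf} and $D_{1,l}\le J_l(t)$ show that for every $t$,
\begin{equation}\label{eq:tails}
\p(\sigma^+\ge t)\le e^{-(1-4\delta)J(t)-t/2},\qquad \p(\sigma^-\le t)\le Ke^{-(1-4\delta)J(t)+t/2}.
\end{equation}
Summing over $t=t_0,t_0+1,\dots$, and using $2J(t)\ge\max(E^*,|t|)$, we obtain
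\begin{align*}
\p\big(\sigma^+\ge\max(t_0,\sigma^-)\big)&\le\sum_t\p(\sigma^+\ge t)\,\p(\sigma^-\le t+1)\\
&\le eK\sum_te^{-2(1-4\delta)J(t)}
\le eK\,e^{-(1-5\delta)E^*}\sum_te^{-\delta|t|}.
\end{align*}
The last sum is $O(1/\delta)$. By Lemma~\ref{lem:stable}, the first term of \eqref{eq:Qup} therefore has expectation at most $\fu_1^2e^{-(1-5\delta-o(1))E^*}$.

For the second term, let $p_0=Ke^{-(1-4\delta)J(t_0)+t_0/2}$. Applying \eqref{eq:couple}, \eqref{eq:tails} and Lemma~\ref{lem:stable} to single vertices and to pairs in $U_1$ gives
\[
\e N_0^2/\fu_1^2\le p_0^2+p_0/\fu_1+e^{-\omega(D_1)}.
\]
Since $t_0\le0$, we have $p_0^2\le K^2e^{-(1-4\delta)E^*}$. Since $\log n\ge I(t_0)=J(t_0)+t_0/2$, we also have $p_0/\fu_1\le(n/\fu_1)Ke^{-(1-2\delta)E^*}$.

As $\delta$ is arbitrary, $\e Q/\fu_1^2\le e^{-(1-o(1))E^*}$. Lemma~\ref{lem:list} and Jensen's inequality for $\Gamma$ complete the proof.
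\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlrate}a]
By Theorem~\ref{thm:rate}a, only the upper bound is needed.

Suppose that $K=2$, and write $\hat\sigma=\sigma(\cdot\,;\hat\phi)$. For nonseeds with $\hat\phi(v)=1$ and $\hat\phi(w)=2$,
\[
0\ge\log\frac{\ell(\hat\phi_{v\leftrightarrow w})}{\ell(\hat\phi)}=\hat\sigma(w)-\hat\sigma(v)+O(1).
\]
Averaging the equality shows that, up to terms not depending on the vertex, $\log\eta(v)=-\hat\sigma(v)+O(1)$ and $\log\xi(w)=\hat\sigma(w)+O(1)$. Thus $\hat\sigma(v)\ge\hat\sigma(v')-O(1)$ whenever $\Lml$ lists $v$ before $v'$. The running minimum of $\hat\sigma$ along the list is then a nonincreasing score within $O(1)$ of $\hat\sigma$, and the preceding proof applies.

Suppose instead that $D=\omega(\log n)$. Take $\Phi$ and $r_n$ as in the proof of Lemma~\ref{lem:stable}, and let $\phi\in\Phi$ have $\epsilon(\phi)\ge1$. Some vertex of $U_1$ receives a label $l\ne1$, and some vertex of a block $k\ne1$ receives label 1. The pairs containing these two vertices give
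\[
\Delta(\phi)\ge\sum_{w\in V}d(\Lambda_{1,b(w)},\Lambda_{l,\phi(w)})+\sum_{w\in V}d(\Lambda_{k,b(w)},\Lambda_{1,\phi(w)})-O(1).
\]
Interchanging $\Lambda_{1,b(w)}$ and $\Lambda_{1,\phi(w)}$ turns the two sums into $\psi_l(1/2)$ and $\psi_k(1/2)$. Assumption i keeps $h$ bounded away from 1, so $\sqrt d$ is a Lipschitz function of the metric $\sqrt h$. By Minkowski's inequality and \eqref{eq:Raa}, the interchange alters the square root of each sum by $O(\sqrt{r_n})$. Hence $\Delta(\phi)\ge(2-o(1))E_B$. For fixed $\theta\in(0,1)$, \eqref{eq:markov} and \eqref{eq:Phi} now give
\[
\risk(\Lml)\le\p(\epsilon(\hat\phi)\ge1)\le e^{-\omega(D_1)}+e^{-(1-\theta)(2-o(1))E_B}\sum_\phi e^{-\theta\Delta(\phi)}.
\]
The sum is $1+o(1)$ by Lemma~\ref{lem:Z}, and $E^*=2E_B$ by Proposition~\ref{prop:E}. Let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlrate}b]
Let $m_k=\fu_k=N$ for $k=1,2,3$, so that $n=6N$. Choose $\mu\to\infty$ with $\mu^2=o(\log n)$, and set
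\[
B_{k,l}=\frac{2\mu}{\sqrt n}(x_k+x_l),\qquad (x_1,x_2,x_3)=(0,-1,2).
\]
Then $\psi_l(s)=(1+o(1))s(1-s)\mu^2x_l^2/2$ uniformly in $s$. Also $D_1=\Theta(\mu^2)$ and $\zeta=O(n)$, so the hypotheses hold. Proposition~\ref{prop:E} gives $E^*=(1+o(1))\mu^2/4$.

By \eqref{eq:loglik}, $\log\ell(\phi)$ equals a constant plus $2\mu n^{-1/2}\sum_vx_{\phi(v)}\deg(v)$. So $\hat\phi$ sorts $U$ by degree, and gives labels 2, 1 and 3 to the bottom, middle and top thirds. Moreover, $\log\eta(v)$ equals $\mu n^{-1/2}\deg(v)$ plus a term not depending on $v$. The head of $\Lml$ is therefore the middle third, in increasing order of degree.

Let $z(v)=2(\deg(v)-d_0)/\sqrt n$, where $d_0$ is the mean degree in block 1. In block $k$, this variable has mean $\mu x_k+o(1)$ and variance $1+o(1)$. Fix $\delta\in(0,1)$ and put $g=\lceil Ne^{-(1+\delta)\mu^2/8}\rceil$. With probability tending to one:
\begin{enumerate}
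\item at least $g$ vertices of $U_1$ have $z\le-\mu/2$, and at least $g$ vertices of $U_2$ have $z>-\mu/2$;
\item at most $g/2$ vertices of $U_2$ have $z>-\mu/4$;
\item at most $N/2$ vertices of $U_1\cup U_3$ have $z\le-\mu/4$.
\end{enumerate}
Indeed, by Cram\'er's moderate deviation theorem, the counts in item 1 have means $Ne^{-(1+o(1))\mu^2/8}=N^{1-o(1)}$. Two degrees share only one edge, which is pivotal for each threshold event with probability $O(n^{-1/2})$. The covariance of two such events is thus $O(1/n)$, the counts have variance $O(N)$, and Chebyshev's inequality applies. The counts in items 2 and 3 have means $Ne^{-(9/32+o(1))\mu^2}=o(g)$ and $o(N)$, so Markov's inequality applies to them.

The bottom third either contains all nonseeds with $z\le-\mu/2$ or contains only such nonseeds. In either case, item 1 shows that it omits at least $g$ vertices of $U_2$. By item 2, at least $g/2$ of these have $z\le-\mu/4$. By item 3, they lie among the first $3N/2$ nonseeds in degree order, and hence among the first $N/2$ entries of $\Lml$. So $F(r)\ge g/2$ for $r\ge N/2$, and
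\[
1-\AP(\Lml)\ge\frac g{4N}\ge\frac14e^{-(1+\delta)\mu^2/8}
\]
with probability tending to one. Since $\delta$ is arbitrary, the result follows.
\end{proof}

\end{document}
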